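\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\def\E{\mathbb E}
\def\Real{\mathbb R}
\def\Sur{\mathcal S}
\def\FF{\mathcal F}
\def\GG{\mathcal G}
\def\EE{\mathcal E}
\def\barg{\bar g}
\def\barf{\bar f}
\def\defin{\triangleq}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\proofstep}[1]{\par\smallskip\noindent{\bfseries #1.}}

\title{Tight Rates for Stochastic Majorization-Minimization\\ on Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic majorization-minimization optimizes an expected cost by minimizing a running average of surrogates. Its known rates on convex objectives require the strong convexity constant~$\rho$ of the surrogates to equal the smoothness constant~$L$ of their error, which typically fails when the surrogates carry curvature information. In this paper, we remove this requirement and determine what it was worth. For $R$-Lipschitz convex losses on a set of diameter $D\geq R/\rho$, and $\rho\leq L\leq2\rho$, the worst-case excess cost after $N\geq(LD/R)^2$ iterations with the best weights is of exact order
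\[
\frac{RD}{\sqrt N}+\Big(\frac{(L-\rho)R^2D^4}{N}\Big)^{1/3}.
\]
For $\mu$-strongly convex losses, with $\mu/\rho$ small and $N$ large, the exact order is $R^2/(\mu N)+(L-\rho)R^2/(\mu^2N)$. The upper bounds extend to every ratio $L/\rho$, need no horizon, and contain no logarithm. Finally, we give a variant of the scheme whose last iterate achieves the optimal rate $O(LD^2/N^2+\sigma D/\sqrt N)$ at noise level $\sigma$ with arbitrary convex first-order surrogates.
\end{abstract}

\section{Introduction}
A majorization-minimization method replaces a difficult objective by an upper bound that is tight at the current estimate, and moves to the minimizer of this surrogate~\cite{lange}. Mairal~\cite{smm} adapted the principle to expected costs. His scheme, called SMM, builds one surrogate per data point and minimizes a weighted average of the surrogates seen so far. Online EM~\cite{cappe} and online dictionary learning~\cite{odl} operate in the same way.

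The surrogates of~\cite{smm} are $\rho$-strongly convex, and their error has an $L$-Lipschitz gradient. For convex losses, Proposition~3.1 and Corollary~3.1 of~\cite{smm} give the rate $O(1/\sqrt N)$ when the horizon $N$ is known, and $O(\log N/\sqrt N)$ otherwise. For $\mu$-strongly convex losses, Proposition~3.2 of~\cite{smm} gives a rate of order $\rho R^2/(\mu^2N)$. All three results assume that $\rho=L+\mu$, with $\mu=0$ in the convex case. Proximal gradient surrogates satisfy this identity, but surrogates whose curvature depends on the data generally do not.

In this paper, we analyze the same algorithm on the whole class of first-order surrogates. We prove the rates $O(N^{-1/3})$ for convex losses and $O(1/N)$ for strongly convex ones, with an explicit dependence on $L+\mu-\rho$. When this quantity vanishes, our bounds remove the factor $\log N$ (on bounded domains) and the factor $\rho/\mu$ from the results above. We then prove matching lower bounds. In particular, as soon as $\rho<L$, no choice of weights and no averaging of the iterates improves on $N^{-1/3}$, and the usual weights $1/\sqrt n$ only achieve $N^{-1/4}$. Our last result is an accelerated variant that does not suffer from this slowdown.

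Later work on SMM has focused on stationarity for non-convex problems~\cite{dieuleveut,lyu,mensch,ssum}. The closest analysis for general surrogates is that of Lyu~\cite{lyu}, whose bounds on the first-order optimality gap are at best $\tilde O(N^{-1/4})$. To our knowledge, neither the rate $N^{-1/3}$ for the excess cost nor a lower bound specific to SMM on convex objectives was known.

Our accelerated variant is related to several other methods. The framework of Kulunchakov and Mairal~\cite{kulunchakov} reaches the optimal rates of~\cite{ghadimi,lan}, but its hypotheses $(\mathcal H_1)$ and $(\mathcal H_2)$ impose the same matching of constants as~\cite{smm}. The model-based methods of~\cite{asi,chadha} use convex lower bounds on the losses, and are accelerated in~\cite{chadha} when the expected loss is smooth. Woodworth, Mishchenko and Bach~\cite{woodworth} obtain the non-accelerated rate $O(LD^2/N+\sigma D/\sqrt N)$ with a fixed proxy function corrected by a stochastic gradient. Accelerated extragradient methods~\cite{monteiro} have been applied to such proxies for smooth problems~\cite{bylinkin,kovalev}. We allow arbitrary convex first-order surrogates, whose curvature and non-smooth part may both depend on the sample.

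Section~\ref{sec:sur} recalls the class of surrogates. Section~\ref{sec:stoch} states our results, Section~\ref{sec:app} gives an application, and Section~\ref{sec:ccl} lists open questions. All proofs are in the appendix.

\section{First-Order Surrogates and Their Mismatch}\label{sec:sur}
Throughout, $\Theta\subseteq\Real^p$ is closed and convex, $\|\cdot\|$ is the Euclidean norm, and $L>0$. We write $a\lesssim b$ if $a\leq Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The following class comes from~\cite{batch,smm}.

\begin{definition}[\bfseries First-Order Surrogates]
For $f:\Real^p\to\Real$ and $\kappa\in\Theta$, a function $g$ belongs to $\Sur_{L,\rho}(f,\kappa)$ if it is $\rho$-strongly convex and the error $g-f$ is non-negative, vanishes at $\kappa$, and has an $L$-Lipschitz gradient.
\end{definition}

Suppose that $f$ is $\mu$-strongly convex with $\mu\geq0$, and that $\rho>0$. Decreasing $\rho$ only enlarges the class, so we assume $\rho\leq L+\mu$. We define the \emph{mismatch} $\Delta$ and the ratio $q$ by
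\[
\Delta\defin L+\mu-\rho\geq0,\qquad q\defin(L+\mu)/\rho\geq1.
\]
The rates of~\cite{smm} concern the case $\Delta=0$. Adding a multiple of $\|\theta-\kappa\|^2$ to a surrogate generally raises $L$ and $\rho$ by the same amount, and thus does not bring us back to this case.

\section{Stochastic Optimization}\label{sec:stoch}
We consider the problem
\[
\min_{\theta\in\Theta}\big[f(\theta)\defin\E_x[\ell(x,\theta)]\big],
\]
where $f$ is finite on $\Real^p$ and has a minimizer $\theta^\star$ on $\Theta$, with value $f^\star$. Algorithm~\ref{alg:smm} is the scheme of~\cite{smm}, unchanged. Each data point is independent of the past, the surrogates are chosen measurably, and the weights are deterministic. We set $W_n\defin w_1+\dots+w_n$ and $W_0\defin0$.

\begin{algorithm}[h]
\caption{Stochastic Majorization-Minimization~\cite{smm}}\label{alg:smm}
\begin{algorithmic}[1]
\REQUIRE $\theta_0\in\Theta$; weights $w_n\in(0,1]$.
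\STATE set $\barg_0:\theta\mapsto\frac\rho2\|\theta-\theta_0\|^2$;
\FOR{$n=1,\dots,N$}
\STATE sample $x_n$, set $f_n=\ell(x_n,\cdot)$, and pick $g_n\in\Sur_{L,\rho}(f_n,\theta_{n-1})$;
\STATE set $\barg_n=(1-w_n)\barg_{n-1}+w_ng_n$ and $\theta_n=\argmin_{\theta\in\Theta}\barg_n(\theta)$;
\ENDFOR
\ENSURE a weighted average of $\theta_0,\dots,\theta_N$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis - Convex Case}
We first take $\mu=0$, so that $\Delta=L-\rho$, and use the same assumption on the losses as~\cite{smm}:
\begin{itemize}
\item[\bfseries (A)] every function $\ell(x,\cdot)$ is convex, and $R$-Lipschitz on $\Theta$.
\end{itemize}

\begin{proposition}[\bfseries Convergence Rate - Arbitrary Surrogates]\label{prop:convex}
Assume {\bfseries (A)}, $w_1=1$, and that $\Theta$ has diameter at most $D$. Define
\[
\bar\theta_N\defin\frac{\sum_{n=1}^Nw_nW_n^2\,\theta_{n-1}}{\sum_{n=1}^Nw_nW_n^2},
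\qquad
\nu_N\defin\frac{R^2}{\rho}\,\frac{\sum_{n=1}^Nw_n^2W_n^2}{W_N^3}.
\]
Then, for all $N\geq1$,
\[
\E[f(\bar\theta_N)-f^\star]\lesssim\frac{(L+q^2\Delta)D^2}{W_N}+\nu_N+qD\sqrt{\Delta\,\nu_N}.
\]
\end{proposition}

Note that $\nu_N\leq R^2\sum_nw_n^2/(\rho W_N)$. For $\Delta=0$, we thus recover the bound of~\cite[Proposition~3.1]{smm} up to a constant, with the diameter in place of the initial distance. Giving more weight to late iterates is a known way to avoid logarithms~\cite{lacoste}. The last term is new, and it changes the best choice of weights.

\begin{corollary}[\bfseries Convergence Rate - Infinite Horizon]\label{cor:convex}
In the setting of Proposition~\ref{prop:convex}, the weights $w_n=n^{-2/3}$ give the rate $O(N^{-1/3})$. The weights $w_n=n^{-1/2}$ give $O(N^{-1/4})$, and $O(N^{-1/2})$ if $\Delta=0$. Moreover, if $a\defin R/(LD)\leq1$ and $1/w_{n+1}=1+a\sqrt n+(\Delta/L)^{1/3}(an)^{2/3}$ for $n\geq0$, then for all $N\geq1$,
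\[
\E[f(\bar\theta_N)-f^\star]\lesssim q^2\,\mathcal R_N,
\qquad
\mathcal R_N\defin\frac{LD^2}N+\frac{RD}{\sqrt N}+\Big(\frac{\Delta R^2D^4}N\Big)^{1/3}.
\]
\end{corollary}

\subsection{Convergence Analysis - Strongly Convex Case}
We now add the assumption
\begin{itemize}
\item[\bfseries (B)] every function $\ell(x,\cdot)$ is $\mu$-strongly convex, with $\mu>0$.
\end{itemize}

\begin{proposition}[\bfseries Convergence Rate - Arbitrary Surrogates]\label{prop:strong}
Assume {\bfseries (A)} and {\bfseries (B)}, and define
\[
\beta\defin\frac{\mu}{16(L+\mu)+3840\,q^2\Delta},\qquad
w_n\defin\frac2{2+\beta(n-1)},\qquad
\hat\theta_N\defin\frac{\sum_{n=1}^N(2+\beta n)\theta_{n-1}}{\sum_{n=1}^N(2+\beta n)}.
\]
Then, for all $N\geq1$,
\[
\E[f(\hat\theta_N)-f^\star]\lesssim\frac{(L+\mu)\|\theta_0-\theta^\star\|^2}{N(1+\beta N)}+\frac{q^3R^2}{\mu N}+\frac{q^5\Delta R^2}{\mu^2N}.
\]
\end{proposition}

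The rate $O(1/N)$ therefore holds for all first-order surrogates. When $\Delta=0$, the leading term is $R^2/(\mu N)$, which is smaller than that of~\cite[Proposition~3.2]{smm} by the condition number $\rho/\mu$.

\subsection{Convergence Analysis - Lower Bounds}
The terms involving the mismatch cannot be removed, even for least-squares losses in dimension three. In the next statement, an \emph{instance} consists of a loss, a data distribution, a set $\Theta$, a point $\theta_0$, and a fixed rule mapping $(x,\kappa)$ to a surrogate in $\Sur_{L,\rho}(\ell(x,\cdot),\kappa)$.

\begin{proposition}[\bfseries Lower Bounds for All Weights]\label{prop:lower}
There is a universal constant $c>0$ with the following property. Let $0<\rho<L$, $\Delta_0\defin\min(L-\rho,\rho)$, $R>0$ and $N\geq1$. In each case below, there is an instance in $\Real^3$ satisfying {\bfseries (A)} on which the stated bound holds for all weights in $(0,1]$ and every deterministic convex combination $\tilde\theta$ of $\theta_0,\dots,\theta_N$.
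\begin{enumerate}
\item[(i)] Given $D\geq R/\rho$, the set $\Theta$ has diameter at most $D$ and
\[
\E[f(\tilde\theta)-f^\star]\geq c\min\Big\{RD,\Big(\frac{\Delta_0R^2D^4}N\Big)^{1/3}\Big\}.
\]
\item[(ii)] Given $0<\mu\leq c\rho$, assumption {\bfseries (B)} holds and
\[
\E[f(\tilde\theta)-f^\star]\geq c\min\Big\{\frac{R^2}\mu,\frac{\Delta_0R^2}{\mu^2N}\Big\}.
\]
\item[(iii)] Given $D\geq R/\rho$ and $w\in(0,1]$, the set $\Theta$ has diameter at most $D$ and
\[
\E[f(\tilde\theta)-f^\star]\geq cRD\sqrt{w\Delta_0/\rho}\qquad\text{whenever }w_1,\dots,w_N\geq w.
\]
\end{enumerate}
\end{proposition}

The construction uses a surrogate that is not symmetric around its center. With weights of size $w$, the noise spreads the recent iterates over a distance of order $\sqrt w$. The asymmetry turns this spread into a systematic force, which keeps the iterates away from $\theta^\star$. Part~(iii) shows that the exponent $1/4$ is exact for weights proportional to $1/\sqrt n$ or $1/\sqrt N$. Parts~(i) and~(ii) yield the following characterization.

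\begin{corollary}[\bfseries Exact Worst-Case Rates]\label{cor:exact}
Let $\rho\leq L\leq2\rho$. For a class of instances, let $\mathrm{Err}_N$ be the infimum, over weights and averaging coefficients, of the worst-case expected excess cost of Algorithm~\ref{alg:smm}. Under {\bfseries (A)}, with diameter at most $D$, $D\geq R/\rho$ and $N\geq(LD/R)^2$,
\[
\mathrm{Err}_N\asymp\frac{RD}{\sqrt N}+\Big(\frac{(L-\rho)R^2D^4}N\Big)^{1/3}.
\]
Under {\bfseries (A)} and {\bfseries (B)}, with $\mu\leq c\rho$ and $N\geq(L/\mu)^2$,
\[
\mathrm{Err}_N\asymp\frac{R^2}{\mu N}+\frac{(L-\rho)R^2}{\mu^2N}.
\]
\end{corollary}

\subsection{Convergence Analysis - Accelerated Scheme}
The slowdown is due to the scheme, since the stochastic subgradient method attains $O(RD/\sqrt N)$ under {\bfseries (A)}~\cite{nemirovski}. We now show that the same surrogates can be used to reach the optimal accelerated rates. In this subsection, {\bfseries (A)} and {\bfseries (B)} are dropped, $\Theta$ may be unbounded, and $\rho=0$ is allowed. We only assume that the expected cost $f$ is $\mu$-strongly convex with $\mu\geq0$, and that
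\begin{itemize}
\item[\bfseries (C)] for each surrogate $g$, built at $\kappa$ from a new sample, there is a random variable $s\geq0$ with $\E[s^2\mid\text{past}]\leq\sigma^2$ such that $e\defin g-f$ satisfies
\[
|e(\theta)-e(\theta')|\leq\Big(s+\frac L2\|\theta-\kappa\|+\frac L2\|\theta'-\kappa\|\Big)\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta.
\]
\end{itemize}
By Lemma~\ref{lem:noise}, {\bfseries (A)} implies {\bfseries (C)} with $\sigma=2R$ for all first-order surrogates. For proximal gradient surrogates, $\sigma^2$ is the usual variance of the stochastic gradients.

Algorithm~\ref{alg:acc} follows the two-step pattern of Monteiro and Svaiter~\cite{monteiro}. Their second step uses a subgradient of $f$, which is not available here. We instead minimize a new surrogate after a rescaling that multiplies $L$, $\mu$ and $\rho$ by a small factor $t_n$. Similar rescalings appear in~\cite{doikov,drusvyatskiy}, and the term centered at $\theta_0$ is the stabilization device of~\cite{fang}. The choice $t_n=0$ is always allowed, and $\tilde g_n(v)$ is then the directional derivative $\nabla g'_n(\theta_n,v-\theta_n)$.

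\begin{algorithm}[h]
\caption{Accelerated Scheme with Rescaled Surrogates}\label{alg:acc}
\begin{algorithmic}[1]
\REQUIRE $\theta_0\in\Theta$; $D>0$ with $D\geq\|\theta_0-\theta^\star\|$; $a_n>0$; $0<\gamma_0\leq\gamma_1\leq\cdots$.
\STATE set $v_0=\theta_0$, $A_0=0$, $A_n=A_{n-1}+a_n$, $w_n=a_n/A_n$, and $\Gamma_n=\gamma_n+\mu A_n$;
\FOR{$n=1,\dots,N$}
\STATE set $\kappa_n=(1-w_n)\theta_{n-1}+w_nv_{n-1}$ and $M_n=\Gamma_{n-1}A_n/(2a_n^2)$;
\STATE sample $x_n$ and pick $g_n\in\Sur_{L,0}(\ell(x_n,\cdot),\kappa_n)$;
\STATE set $\theta_n=\argmin_{\theta\in\Theta}g_n(\theta)+\frac{M_n}2\|\theta-\kappa_n\|^2$;
\STATE pick $t_n\in[0,1]$ such that $t_na_n(L+\mu)(D+\|\theta_n-\theta_0\|)^2\leq\gamma_0D^2/(n(n+1))$;
\STATE sample $x'_n$ and pick $g'_n\in\Sur_{L,0}(\ell(x'_n,\cdot),\theta_n)$;
\STATE set $\tilde g_n:v\mapsto[g'_n(\theta_n+t_n(v-\theta_n))-g'_n(\theta_n)]/t_n$, and let $v_n$ minimize over $\Theta$
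\[
\Psi_n(v)\defin a_n\Big[\tilde g_n(v)+\frac\mu2\|v-\theta_n\|^2\Big]+\frac{\Gamma_{n-1}}2\|v-v_{n-1}\|^2+\frac{\gamma_n-\gamma_{n-1}}2\|v-\theta_0\|^2;
\]
\ENDFOR
\ENSURE $\theta_N$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[\bfseries Optimal Rates - Last Iterate]\label{prop:acc}
Assume {\bfseries (C)} and $4La_n^2\leq\Gamma_{n-1}A_n$ for all $n\geq1$. Then Algorithm~\ref{alg:acc} satisfies
\begin{equation}\label{eq:acc}
\E[f(\theta_N)-f^\star]\leq\frac1{A_N}\Big(\gamma_ND^2+3\sigma^2\sum_{n=1}^N\frac{a_n^2}{\Gamma_{n-1}}\Big).
\end{equation}
In particular, $a_n=n$ and $\gamma_n=8L+\sigma(n+1)^{3/2}/D$ give
\[
\E[f(\theta_N)-f^\star]\leq\frac{16LD^2}{N^2}+\frac{9\sigma D}{\sqrt N}\qquad\text{for all }N\geq1.
\]
If $\mu>0$, a choice of $(a_n,\gamma_n)$ depending only on $L$, $\mu$ and $N$ gives
\[
\E[f(\theta_N)-f^\star]\leq6(L+\mu)D^2\exp\Big(-\frac N6\sqrt{\frac\mu{L+\mu}}\Big)+\frac{36\sigma^2}{\mu N}.
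\]
\end{proposition}

These bounds use $2N$ samples and do not involve $\rho$. They have the form of the optimal rates for smooth stochastic optimization~\cite{ghadimi,lan,nemirovski}. That setting is a special case of ours, in which a surrogate reveals only a value and a gradient.

\section{Application to Surrogates with Curvature}\label{sec:app}
The conclusion of~\cite{smm} proposes to study surrogates that exploit curvature. As an example, consider the loss $\phi(yx^\top\theta)+\psi(\theta)$, where $\phi(z)=\log(1+e^{-z})$, $y=\pm1$, $\|x\|\leq1$, and $\psi$ is $\mu$-strongly convex with $\mu\geq0$. Set $z=yx^\top\kappa$. The bound of Jaakkola and Jordan~\cite{jaakkola}, with a damping term $\rho_0\geq0$, gives the surrogate
\[
g:\theta\mapsto\phi(z)+\phi'(z)\,yx^\top(\theta-\kappa)+\frac{\tanh(z/2)}{4z}\big(x^\top(\theta-\kappa)\big)^2+\frac{\rho_0}2\|\theta-\kappa\|^2+\psi(\theta).
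\]
Both $\phi''$ and $\tanh(z/2)/(2z)$ lie in $[0,1/4]$. We may thus take $L=\rho_0+1/4$ and $\rho=\rho_0+\mu$, so that $\Delta=1/4$ for every $\rho_0$, and the rates of~\cite{smm} do not apply. On a bounded set and with $\rho_0>0$, Algorithm~\ref{alg:smm} has the rate $O(N^{-1/3})$ by Corollary~\ref{cor:convex}, and $O(1/N)$ by Proposition~\ref{prop:strong} if $\mu>0$. The penalty cancels in the difference between the loss and $f$, which is $2$-Lipschitz. Proposition~\ref{prop:acc} therefore applies on any $\Theta$ with $\rho_0=0$, $L=1/4$ and $\sigma=2$, whatever the Lipschitz constant of $\psi$.

\section{Conclusion}\label{sec:ccl}
We have extended the convex analysis of stochastic majorization-minimization to all first-order surrogates, determined the resulting worst-case rates, and given a variant with optimal rates. Our numerical constants are conservative, and we do not know the right dependence on $q$ when this ratio is large. It also remains open whether weights that depend on the data can escape the lower bounds.

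\appendix
\section{Mathematical Background}
We use the following standard facts without further comment.
\begin{itemize}
\item If $g\in\Sur_{L,\rho}(f,\kappa)$, then $\kappa$ minimizes $h=g-f$ on $\Real^p$. Hence $\|\nabla h(\theta)\|\leq L\|\theta-\kappa\|$ and $0\leq h(\theta)\leq\frac L2\|\theta-\kappa\|^2$.
\item If $\theta'$ minimizes a $\rho$-strongly convex function $g$ on $\Theta$, then $g(\theta)\geq g(\theta')+\frac\rho2\|\theta-\theta'\|^2$ on $\Theta$.
\item If $g$ is convex, the quotient $[g(\theta+tz)-g(\theta)]/t$ decreases to the directional derivative $\nabla g(\theta,z)$ as $t\downarrow0$, and $\nabla g(\theta,\cdot)$ is sublinear.
\end{itemize}
The next two lemmas are also classical.

\begin{lemma}[\bfseries Anti-Concentration]\label{lem:anti}
Let $Y$ be a linear combination of independent uniform signs, with variance $s^2$. For every real $z$, $\mathbb P(|z+Y|\geq s/2)\geq3/32$.
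\end{lemma}
\begin{proof}
Since $\E[Y^4]\leq3s^4$, the Paley-Zygmund inequality gives $\mathbb P(|Y|\geq s/2)\geq(3/4)^2/3=3/16$. By symmetry, each of the events $\{Y\geq s/2\}$ and $\{Y\leq-s/2\}$ has probability at least $3/32$. One of them implies $|z+Y|\geq s/2$.
\end{proof}

\begin{lemma}[\bfseries Statistical Lower Bounds]\label{lem:stat}
Any estimator based on $N$ samples has worst-case expected excess cost $\gtrsim RD/\sqrt N$ under {\bfseries (A)} with diameter $D$, and $\gtrsim R^2/(\mu N)$ under {\bfseries (A)} and {\bfseries (B)}.
\end{lemma}
\begin{proof}
Let $x=\pm1$ have mean $\pm\vartheta$, with $\vartheta=1/(4\sqrt N)$. The Kullback-Leibler divergence between the two laws of the sample is at most $3N\vartheta^2$, so their total variation distance is at most $1/2$. Under one of them, with probability at least $1/4$, the estimator does not have the sign of $\E[x]$. On this event, the excess cost is at least $R\vartheta D/2$ for the loss $-Rx\theta$ on $[-D/2,D/2]$. It is at least $R^2\vartheta^2/(8\mu)$ for the loss $\frac\mu2(\theta-\frac{Rx}{2\mu})^2$ on $[-\frac R{2\mu},\frac R{2\mu}]$.
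\end{proof}

\section{Auxiliary Lemmas}
\subsection{Analysis of the Original Scheme}
We assume here {\bfseries (A)}, $w_1=1$, and that the losses are $\mu$-strongly convex with $\mu\geq0$. We also assume that $\Theta$ is bounded, which follows from {\bfseries (A)} when $\mu>0$. All expectations below are then finite. Let $\FF_n$ be the information available after iteration $n$. Starting from $\barf_0=0$ and $Q_0=\|\cdot-\theta_0\|^2$, define
\[
\barf_n\defin(1-w_n)\barf_{n-1}+w_nf_n,\quad
Q_n\defin(1-w_n)Q_{n-1}+w_n\|\cdot-\theta_{n-1}\|^2,\quad
\Phi_n\defin\barg_n-\barg_n(\theta_n).
\]
We have $\Phi_n\geq\frac\rho2\|\cdot-\theta_n\|^2$ on $\Theta$ for $n\geq0$, and $\barf_n\leq\barg_n\leq\barf_n+\frac L2Q_n$ for $n\geq1$. We also set
\[
\delta_n\defin\E[f(\theta_n)-f^\star],\quad
\xi_n\defin\tfrac12\E\|\theta_n-\theta^\star\|^2,\quad
S_n\defin\E[Q_n(\theta_n)],\quad
\varepsilon_n\defin\frac{R^2w_n^2}{2\rho}.
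\]
The quantity $S_n$ measures the spread of the recent iterates. Call a positive sequence $(\pi_n)_{n\geq0}$ \emph{admissible} if $0\leq\pi_n-\pi_{n-1}\leq w_n\pi_{n-1}/16$. For such a sequence, with all sums running over $n=1,\dots,N$, define
\[
H\defin\sum\pi_{n-1}w_n\delta_{n-1},\qquad\EE\defin\sum\pi_n\varepsilon_n.
\]
Since $w_1=1$, we have $\pi_0\delta_0\leq H$. Our first lemma is~\cite[Lemma~B.2]{smm}.

\begin{lemma}[\bfseries One Iteration]\label{lem:step}
For $n\geq1$, $\barg_n(\theta_n)\geq(1-w_n)\barg_{n-1}(\theta_{n-1})+w_nf_n(\theta_{n-1})-\varepsilon_n$.
\end{lemma}
\begin{proof}
Let $d=\|\theta_n-\theta_{n-1}\|$. We have $\barg_{n-1}(\theta_n)\geq\barg_{n-1}(\theta_{n-1})+\frac\rho2d^2$. The functions $g_n$ and $f_n$ have the same directional derivatives at $\theta_{n-1}$, so $g_n(\theta_n)\geq f_n(\theta_{n-1})-Rd+\frac\rho2d^2$. We combine these inequalities and use $\frac\rho2d^2-w_nRd\geq-\varepsilon_n$.
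\end{proof}

The next lemma shows that the mismatch only acts through the spread. As in the batch analyses of~\cite{batch,nesterov}, we evaluate the surrogate on the segment between the iterate and $\theta^\star$.

\begin{lemma}[\bfseries Excess Cost in Terms of the Spread]\label{lem:opt}
For every admissible $(\pi_n)$,
\begin{multline*}
H+\frac\mu2\sum\pi_{n-1}w_n\xi_{n-1}\leq\pi_0(L+\mu)\xi_0+\EE+L\sum(\pi_n-\pi_{n-1})\xi_{n-1}\\
+\sum\pi_{n-1}w_n\sqrt{2\Delta L\,\xi_{n-1}S_{n-1}}.
\end{multline*}
\end{lemma}
\begin{proof}
Let $X_0\defin(L+\mu)\xi_0$ and $X_n\defin\E[\barf_n(\theta^\star)+\frac L2Q_n(\theta^\star)-\barg_n(\theta_n)]\geq0$ for $n\geq1$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:Xrec}
X_n\leq(1-w_n)X_{n-1}+w_n(L\xi_{n-1}-\delta_{n-1})+\varepsilon_n.
\end{equation}
Let $n\geq1$, $t\in(0,1]$ and $r=\|\theta_n-\theta^\star\|$. The function $\barf_n+\frac L2Q_n$ is $(L+\mu)$-strongly convex and majorizes $\barg_n$. Since also $\barf_n\leq\barg_n$,
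\begin{align*}
\barg_n(\theta_n)+\frac\rho2t^2r^2&\leq\barg_n\big((1-t)\theta_n+t\theta^\star\big)\\
&\leq(1-t)\Big[\barg_n(\theta_n)+\frac L2Q_n(\theta_n)\Big]+t\Big[\barf_n(\theta^\star)+\frac L2Q_n(\theta^\star)\Big]-\frac{L+\mu}2t(1-t)r^2.
\end{align*}
Dividing by $t$ and taking expectations gives $(L+\mu)\xi_n-X_n\leq\Delta t\xi_n+\frac{L(1-t)}{2t}S_n$. The left side is therefore at most $\Delta t\xi_n+LS_n/(2t)$ for all $t>0$, where the case $t>1$ follows from the case $t=1$ of the previous bound. Taking the infimum over $t$,
\begin{equation}\label{eq:Xlow}
L\xi_n-X_n\leq-\mu\xi_n+\sqrt{2\Delta L\,\xi_nS_n},
\end{equation}
which also holds for $n=0$. Multiplying~\eqref{eq:Xrec} by $\pi_n$ yields
\[
\pi_nX_n\leq\pi_{n-1}X_{n-1}+(\pi_n-\pi_{n-1})L\xi_{n-1}+c_n(L\xi_{n-1}-X_{n-1})-\pi_nw_n\delta_{n-1}+\pi_n\varepsilon_n,
\]
where $c_n=\pi_{n-1}w_n-(1-w_n)(\pi_n-\pi_{n-1})$ lies between $\frac12\pi_{n-1}w_n$ and $\pi_{n-1}w_n$. We insert~\eqref{eq:Xlow}, sum over $n$, and use $X_N\geq0$ and $\pi_n\geq\pi_{n-1}$.
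\end{proof}

To bound the spread, we evaluate the surrogates at a moving average of the iterates. Comparison points of this kind are used in~\cite{liu,zamani} to study last iterates. Here, the average moves fast enough to absorb the ratio $q$.

\begin{lemma}[\bfseries Control of the Spread]\label{lem:spread}
Let $(\pi_n)$ and $(\lambda_n)$ be admissible, with $\lambda_n-\lambda_{n-1}\leq\eta w_n\pi_{n-1}$ for some $\eta\geq0$. Then
\[
\frac\rho{160}\sum\lambda_{n-1}w_nS_{n-1}\leq\lambda_0\delta_0+6q\eta H+2q\sum\lambda_n\varepsilon_n.
\]
\end{lemma}
\begin{proof}
Let $K\defin2q\geq2$, $z_0\defin\theta_0$ and $z_n\defin(z_{n-1}+Kw_n\theta_{n-1})/(1+Kw_n)$. The point $z_n$ lies in $\Theta$ and is $\FF_{n-1}$-measurable. Define
\[
F_n\defin\E[f(z_n)-f^\star],\qquad\phi_n\defin\E[\Phi_{n-1}(z_n)],\qquad d_n\defin\|z_n-\theta_{n-1}\|.
\]
Then $\frac\rho2\E[d_n^2]\leq\phi_n$ and $\|z_n-z_{n-1}\|=Kw_nd_n$.

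\proofstep{A descent inequality} By convexity of $f$ and $\Phi_{n-1}$,
\begin{equation}\label{eq:cvx}
(1+Kw_n)F_n\leq F_{n-1}+Kw_n\delta_{n-1},\qquad(1+Kw_n)\phi_n\leq\E[\Phi_{n-1}(z_{n-1})].
\end{equation}
Lemma~\ref{lem:step}, the bound $g_n(z_n)\leq f_n(z_n)+\frac L2d_n^2$ and $L\leq q\rho$ give
\begin{equation}\label{eq:phi}
\E[\Phi_n(z_n)]\leq\big(1+(q-1)w_n\big)\phi_n+w_n(F_n-\delta_{n-1})+\varepsilon_n.
\end{equation}
We combine~\eqref{eq:cvx} and~\eqref{eq:phi}. The terms in $F_n-\delta_{n-1}$ cancel, and $K-q+1\geq K/2$, so
\begin{equation}\label{eq:desc}
F_n+K\E[\Phi_n(z_n)]\leq F_{n-1}+K\E[\Phi_{n-1}(z_{n-1})]-\frac{K^2}2w_n\phi_n+K\varepsilon_n.
\end{equation}

\proofstep{A recursion for the spread} The function $Q_{n-1}$ is an average of squared distances. It is thus convex, its square root is $1$-Lipschitz, and $\|\nabla Q_{n-1}\|\leq2\sqrt{Q_{n-1}}$. Hence
\[
Q_{n-1}(z_n)-Q_{n-1}(z_{n-1})\leq2Kw_nd_n\sqrt{Q_{n-1}(z_n)}\leq\frac{w_n}2Q_{n-1}(z_n)+2K^2w_nd_n^2.
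\]
We also have $Q_n(z_n)=(1-w_n)Q_{n-1}(z_n)+w_nd_n^2$ and $Q_{n-1}(\theta_{n-1})\leq2Q_{n-1}(z_n)+2d_n^2$. Since $2K^2+\frac32\leq\frac52K^2$, we obtain
\begin{equation}\label{eq:Q}
\E[Q_n(z_n)]\leq\E[Q_{n-1}(z_{n-1})]-\frac{w_n}4S_{n-1}+\frac{5K^2}\rho w_n\phi_n.
\end{equation}

\proofstep{Summation} Define
\[
P_n\defin F_n+K\E[\Phi_n(z_n)]+\frac\rho{20}\E[Q_n(z_n)]\geq0,\qquad G_n\defin\frac{K^2}4\phi_n+\frac\rho{80}S_{n-1}.
\]
Then $P_0=\delta_0$, and
\[
P_n\leq P_{n-1}-w_nG_n+K\varepsilon_n,\qquad P_n\leq(1+K)F_n+8G_n+K\varepsilon_n.
\]
The first inequality follows from~\eqref{eq:desc} and~\eqref{eq:Q}. The second follows from~\eqref{eq:phi} and $Q_n(z_n)\leq2Q_{n-1}(\theta_{n-1})+2d_n^2$. We multiply them by $\lambda_{n-1}$ and $\lambda_n-\lambda_{n-1}$ respectively, add them, and sum over $n$. With $H'\defin\sum\pi_{n-1}w_nF_n$, admissibility gives
\[
\frac12\sum\lambda_{n-1}w_nG_n\leq\lambda_0\delta_0+3q\eta H'+2q\sum\lambda_n\varepsilon_n.
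\]
Finally, \eqref{eq:cvx} gives $w_nF_n\leq w_n\delta_{n-1}+(F_{n-1}-F_n)/K$. Summation by parts yields $H'\leq H+(\pi_0\delta_0+H'/16)/K$, and so $H'\leq2H$.
\end{proof}

\subsection{The Noise Assumption}
\begin{lemma}[\bfseries Sufficient Conditions for (C)]\label{lem:noise}
Assumption {\bfseries (C)} holds in the following cases.
\begin{enumerate}
\item[(a)] The function $\ell(x,\cdot)-f$ is $s(x)$-Lipschitz on $\Theta$, with $\E[s(x)^2]\leq\sigma^2$. This covers {\bfseries (A)} with $\sigma=2R$.
\item[(b)] The loss is $\ell_0(x,\cdot)+\psi$, where $\psi$ is convex and $\ell_0(x,\cdot)$ is convex with an $L$-Lipschitz gradient of variance at most $\sigma^2$, and
$g(\theta)=\ell_0(x,\kappa)+\nabla\ell_0(x,\kappa)^\top(\theta-\kappa)+\frac L2\|\theta-\kappa\|^2+\psi(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), write $e=(\ell(x,\cdot)-f)+h$ and integrate the bound $\|\nabla h(\cdot)\|\leq L\|\cdot-\kappa\|$ along $[\theta,\theta']$. In case (b), let $f_0=\E[\ell_0(x,\cdot)]$. Up to an affine function, $e$ equals $\frac L2\|\cdot\|^2-f_0$, whose gradient is $L$-Lipschitz. We conclude in the same way with $s=\|\nabla e(\kappa)\|=\|\nabla\ell_0(x,\kappa)-\nabla f_0(\kappa)\|$.
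\end{proof}

\section{Proofs of the Main Propositions}
\subsection{Proof of Proposition~\ref{prop:convex}}
Let $U_n\defin64+W_n$, $\pi_n\defin U_n^2$ and $\lambda_n\defin U_n^3$. We have $\pi_n-\pi_{n-1}\leq3w_nU_{n-1}$ and $\lambda_n-\lambda_{n-1}\leq4w_n\pi_{n-1}$, so both sequences are admissible. For $n\geq1$ we have $U_n\leq65W_n$, which gives $\EE\lesssim W_N^3\nu_N$. Since $\lambda_0\delta_0\leq64H$, Lemma~\ref{lem:spread} with $\eta=4$ yields
\[
\rho\sum\lambda_{n-1}w_nS_{n-1}\lesssim q(H+W_N\EE).
\]
We use $2\xi_n\leq D^2$, the Cauchy-Schwarz inequality and $L=q\rho$. The last sum in Lemma~\ref{lem:opt} is then at most
\[
D\sqrt{\Delta L}\,\Big(\sum U_{n-1}w_n\Big)^{1/2}\Big(\sum\lambda_{n-1}w_nS_{n-1}\Big)^{1/2}\lesssim qDW_N\sqrt{\Delta(H+W_N\EE)}.
\]
That lemma thus gives
\[
H\lesssim LD^2W_N^2+\EE+qDW_N\sqrt{\Delta H}+qDW_N\sqrt{\Delta W_N\EE}.
\]
Young's inequality absorbs the term in $\sqrt H$, and leaves
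\[
H\lesssim(L+q^2\Delta)D^2W_N^2+W_N^3\nu_N+qDW_N^3\sqrt{\Delta\nu_N}.
\]
Finally, $W_n^2\leq\pi_{n-1}$ and $\sum w_nW_n^2\geq W_N^3/3$. By Jensen's inequality, $\E[f(\bar\theta_N)-f^\star]\leq3H/W_N^3$. \qed

\subsection{Proof of Corollary~\ref{cor:convex}}
Suppose that $\omega_n\leq w_n\leq3\omega_n$, where $\omega_n$ is non-increasing and $n^{2/3}\omega_n$ is non-decreasing. Then $n\omega_n\leq W_n\leq9n\omega_n$, and
\[
\sum w_n^2W_n^2\lesssim\sum n^{-2/3}\big(n^{2/3}\omega_n\big)^4\lesssim N^3\omega_N^4.
\]
Hence $\nu_N\lesssim R^2\omega_N/\rho$, and Proposition~\ref{prop:convex} gives
\[
\E[f(\bar\theta_N)-f^\star]\lesssim q^2\Big(\frac{LD^2}{N\omega_N}+\frac{R^2\omega_N}L+RD\sqrt{\frac{\Delta\omega_N}L}\Big).
\]
The first claims follow with $\omega_n=w_n$. For the last one, take $\omega_n=LD^2/(n\mathcal R_n)=w_{n+1}$. It satisfies the above conditions, because $a\leq1$ and $\Delta\leq L$ imply $1/w_{n+1}\leq1/w_n+2\leq3/w_n$. The three terms become $\mathcal R_N$, $R^2D^2/(N\mathcal R_N)$ and $(\Delta R^2D^4/(N\mathcal R_N))^{1/2}$. Each of them is at most $\mathcal R_N$. \qed

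\subsection{Proof of Proposition~\ref{prop:strong}}
Let $\pi_n=\lambda_n\defin(2+\beta n)(2+\beta(n+1))$. Then $\pi_{n-1}w_n=2(2+\beta n)$ and $\pi_n-\pi_{n-1}=\beta w_n\pi_{n-1}$. Since $\beta\leq1/16$, the sequence is admissible, $\pi_0\leq5$, and $\EE\leq3NR^2/\rho$. In Lemma~\ref{lem:opt}, we use
\[
L\beta\leq\frac\mu4\qquad\text{and}\qquad\sqrt{2\Delta L\,\xi S}\leq\frac\mu4\xi+\frac{2\Delta L}\mu S.
\]
The sums involving $\xi_{n-1}$ cancel. Lemma~\ref{lem:spread} with $\eta=\beta$ then gives
\[
H\leq\pi_0(L+\mu)\xi_0+\EE+\frac{320\,q\Delta}\mu\big(\pi_0\delta_0+6q\beta H+2q\EE\big).
\]
By the choice of $\beta$, the coefficient of $H$ on the right is at most $1/2$. Moreover, $\frac\mu2\|\theta_0-\theta^\star\|^2\leq\delta_0\leq R\|\theta_0-\theta^\star\|$ implies $\delta_0\leq2R^2/\mu$. Therefore,
\[
H\lesssim(L+\mu)\xi_0+\frac{q\Delta R^2}{\mu^2}+\Big(1+\frac{q^2\Delta}\mu\Big)\frac{NR^2}\rho.
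\]
Since $\sum\pi_{n-1}w_n\geq N(1+\beta N)$, Jensen's inequality gives $\E[f(\hat\theta_N)-f^\star]\leq H/(N(1+\beta N))$. We conclude with $1/(\rho\beta)\lesssim q^3/\mu$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
Dividing all functions by $\rho$ does not change the iterates, and the claimed bounds scale accordingly. We thus assume $\rho=1$, and set $\alpha\defin\sqrt{\Delta_0}\in(0,1]$ and $r\defin R/3$.

\proofstep{The instance} Let $d>0$ and $\mu\in(0,1/4]$ be such that $b\defin\mu d\leq r$. Write $\theta=(u,y^+,y^-)$, and take $\Theta=[0,d]\times[-r,r]^2$ and $\theta_0=0$. The data are uniform signs, and
\[
\ell(x,\theta)\defin\frac\mu2(u-d)^2+\frac12(y^+-rx)^2+\frac12(y^-+rx)^2.
\]
This loss is $\mu$-strongly convex. On $\Theta$, its gradient has norm at most $(b^2+8r^2)^{1/2}\leq R$. We have $\theta^\star=(d,0,0)$ and $f(\theta)-f^\star\geq\frac\mu2(d-u)^2$. With $a_+\defin(\alpha,1,0)$, $a_-\defin(\alpha,0,1)$ and $[z]_+\defin\max(z,0)$, the surrogate at $\kappa$ is
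\[
g(\theta)\defin\ell(x,\kappa)+\nabla\ell(x,\kappa)^\top(\theta-\kappa)+\frac12\|\theta-\kappa\|^2+\frac18\sum_\pm\big[a_\pm^\top(\theta-\kappa)\big]_+^2.
\]
It is $1$-strongly convex. Its error is $\frac{1-\mu}2(u-\kappa_u)^2+\frac18\sum_\pm[a_\pm^\top(\theta-\kappa)]_+^2$, where $\kappa_u$ is the first entry of $\kappa$. This function is non-negative, continuously differentiable and piecewise quadratic. Its Hessians lie between $0$ and
\[
\operatorname{diag}(1,0,0)+\tfrac14\textstyle\sum_\pm a_\pm a_\pm^\top\preceq\operatorname{diag}(1+\alpha^2,\tfrac12,\tfrac12)\preceq LI.
\]
Thus $g\in\Sur_{L,1}(\ell(x,\cdot),\kappa)$.

\proofstep{The noise pushes the first coordinate down} Let $w_n^i\defin w_i\prod_{k=i+1}^n(1-w_k)$ for $1\leq i\leq n$, and $w_n^0\defin\prod_{k=1}^n(1-w_k)\leq e^{-W_n}$. These $n+1$ numbers sum to one. With sums over $i=1,\dots,n$, define
\begin{gather*}
m_n\defin\sum_iw_n^iu_{i-1},\qquad b_n\defin\mu\sum_iw_n^i(d-u_{i-1})\in[0,b],\qquad\bar x_n\defin\sum_iw_n^ix_i\in[-1,1],\\
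p_n^\pm\defin\sum_iw_n^i\big[a_\pm^\top(\theta_n-\theta_{i-1})\big]_+,\qquad p_n\defin p_n^++p_n^-,\qquad Z_n\defin\sum_iw_n^i(\bar x_n-\bar x_{i-1}).
\end{gather*}
Note that $Z_n$ depends only on the data and the weights. Writing $\Pi$ for projections, the optimality condition $\theta_n=\Pi_\Theta(\theta_n-\nabla\barg_n(\theta_n))$ reads, for all $n\geq0$,
\begin{equation}\label{eq:kkt}
u_n=\Pi_{[0,d]}\Big(m_n+b_n-\frac\alpha4p_n\Big),\qquad y_n^\pm=\Pi_{[-r,r]}\Big(\pm r\bar x_n-\frac14p_n^\pm\Big).
\end{equation}
Since $m_n\in[0,d]$ and $|\bar x_n|\leq1$, it follows that
\begin{equation}\label{eq:sand}
m_n-\frac\alpha4p_n\leq u_n\leq m_n+b,\qquad\pm r\bar x_n-\frac14p_n\leq y_n^\pm\leq\pm r\bar x_n.
\end{equation}
We have $m_{n+1}=(1-w_{n+1})m_n+w_{n+1}u_n\leq m_n+bw_{n+1}$. Hence $w_n^0m_n\leq bW_ne^{-W_n}\leq b$. Dropping the positive parts in $p_n^\pm$ and using~\eqref{eq:sand}, we get for both signs
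\begin{align*}
p_n\geq p_n^\pm&\geq\alpha\big((1-w_n^0)u_n-m_n\big)+\sum_iw_n^i(y_n^\pm-y_{i-1}^\pm)\\
&\geq-\alpha w_n^0m_n-\frac{\alpha^2}4p_n\pm rZ_n-\frac14p_n.
\end{align*}
Thus $\frac32p_n\geq r|Z_n|-b$. Define
\[
\eta\defin\frac{1536\,b}{\alpha r},\qquad\psi_n\defin2b-32b\,\mathbf 1\{|Z_n|\geq\eta/8\}.
\]
Then $b_n-\frac\alpha4p_n\leq2b-\frac{\alpha r}6|Z_n|\leq\psi_n$, and~\eqref{eq:kkt} gives $u_n\leq\Pi_{[0,d]}(m_n+\psi_n)$.

\proofstep{A comparison process} Let $\tilde m_0\defin0$ and
\[
\tilde m_{n+1}\defin(1-w_{n+1})\tilde m_n+w_{n+1}\Pi_{[0,d]}(\tilde m_n+\psi_n).
\]
The right side is non-decreasing in $\tilde m_n$, so $0\leq m_n\leq\tilde m_n\leq d$ by induction. The variable $\tilde m_{n+1}$ is $\FF_n$-measurable, and $-30bw_{n+1}\leq\tilde m_{n+1}-\tilde m_n\leq2bw_{n+1}$. Therefore $V_n\defin\E[\tilde m_n^2]$ satisfies, for every $n$,
\begin{equation}\label{eq:bad}
V_{n+1}\leq V_n+4bd\,w_{n+1}.
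\end{equation}

\proofstep{Indices with enough recent noise} For $n\geq1$, let $J_n\defin\{1\leq j\leq n:W_n-W_j\leq1/8\}$, which is an interval of integers ending at $n$. Call $n$ \emph{good} if $W_n\geq1$ and $\sum_{j\in J_n}w_j^2\geq\eta^2$. Fix a good $n$ and let $k=\min J_n$. For $j\in J_n$, the coefficient of $x_j$ in $Z_n$ is
\[
(1-w_n^0)w_n^j-\sum_{i=j+1}^nw_n^iw_{i-1}^j\geq\frac12\cdot\frac78w_j-\frac18w_j\geq\frac{w_j}4.
\]
Here we used $w_n^0\leq1/e$, $w_n^j\geq w_j(1-(W_n-W_j))$ and $w_n^iw_{i-1}^j\leq w_iw_j$. Given $\FF_{k-1}$, the variable $Z_n$ is thus a constant plus a combination of independent signs with standard deviation at least $\eta/4$. Lemma~\ref{lem:anti} gives $\E[\psi_n\mid\FF_{k-1}]\leq-b$, and so $\E[\tilde m_k(\psi_n+b)]\leq0$. Since $|\tilde m_n-\tilde m_k|\leq4b$ and $|\psi_n+b|\leq30b$,
\[
\E[\tilde m_n\psi_n]\leq120b^2-b\,\E[\tilde m_n]\leq120b^2-\mu V_n.
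\]
By convexity of the square, $V_{n+1}\leq(1-w_{n+1})V_n+w_{n+1}\E[(\tilde m_n+\psi_n)^2]$. With $\psi_n^2\leq900b^2$ and $2\mu\leq1$, we obtain
\begin{equation}\label{eq:good}
V_{n+1}\leq V_n+2\mu w_{n+1}(570\,bd-V_n)\leq\max(V_n,570\,bd).
\end{equation}

\proofstep{The other indices have little weight} The sum of $w_{n+1}$ over the indices $n\geq0$ with $W_n<1$ is at most $2$. Let $\mathcal B$ be the set of indices $n<N$ that satisfy $W_n\geq1$ and are not good. For $n\in\mathcal B$ and $k=\min J_n$, we have
\begin{equation}\label{eq:window}
\textstyle\sum_{j\in J_n}w_j=W_n-W_{k-1}>1/8.
\end{equation}
This follows from the minimality of $k$ if $k\geq2$, and from $W_n\geq1$ if $k=1$. By the Cauchy-Schwarz inequality, $|J_n|\geq1/(64\eta^2)$.

Select the largest $n\in\mathcal B$, then the largest element of $\mathcal B$ below $\min J_n$, and so on. The selected intervals $J_n$ are disjoint and cover $\mathcal B$, and there are at most $64\eta^2N$ of them. Each satisfies $\sum_{j\in J_n}w_{j+1}=W_{n+1}-W_k\leq9/8$. Hence
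\[
T\defin\sum_{n\in\mathcal B}w_{n+1}\leq72\eta^2N.
\]
If $w_1,\dots,w_N\geq w$ and $\eta^2\leq w/8$, then~\eqref{eq:window} shows that $\mathcal B$ is empty, and $T=0$.

\proofstep{Conclusion} By~\eqref{eq:bad} and~\eqref{eq:good}, $V_n\leq\mu d^2(578+4T)$ for all $n\leq N$. Consequently, there is a universal $c_0\in(0,1/4]$ such that $V_n\leq d^2/16$ whenever $\mu\leq c_0$ and
\[
N\mu b^2\leq c_0\alpha^2r^2\qquad\text{or}\qquad b^2\leq c_0\alpha^2r^2\min_{n\leq N}w_n.
\]
Then $\E[u_n]\leq\sqrt{V_n}+b\leq d/2$ for all $n\leq N$, and Jensen's inequality gives
\[
\E[f(\tilde\theta)-f^\star]\geq\mu d^2/8.
\]
It remains to choose $d$ and $\mu$. For (i) and (iii), take $d=D/3\geq r$, so that the diameter $(d^2+8r^2)^{1/2}$ is at most $D$. Take $\mu=c_0\min\{r/d,(\alpha^2r^2/(d^2N))^{1/3}\}$ for (i), and $\mu=c_0\alpha r\sqrt w/d$ for (iii). For (ii), take $d^2=\min\{r^2/\mu^2,\,c_0\alpha^2r^2/(\mu^3N)\}$. In each case $b\leq r$, the above conditions hold, and $\mu d^2/8$ has the announced order. \qed

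\subsection{Proof of Corollary~\ref{cor:exact}}
In both cases $q\lesssim1$ and $\Delta_0=L-\rho$. In the convex case, $LD^2/N\leq RD/\sqrt N$, so the upper bound follows from Corollary~\ref{cor:convex}. In the strongly convex case, $\|\theta_0-\theta^\star\|\leq2R/\mu$ and $\beta\gtrsim\mu/L$. The first term of Proposition~\ref{prop:strong} is thus $\lesssim L^2R^2/(\mu^3N^2)\leq R^2/(\mu N)$, and the upper bound follows from $\Delta=(L-\rho)+\mu$.

The first term of each lower bound comes from Lemma~\ref{lem:stat}, with the surrogates $\ell(x,\cdot)+\frac\rho2\|\cdot-\kappa\|^2$. The second comes from Proposition~\ref{prop:lower}, where the conditions on $N$ ensure that each minimum equals its second argument. \qed

\subsection{Proof of Proposition~\ref{prop:acc}}
Let $s_n$ and $s'_n$ be the variables that {\bfseries (C)} associates with $g_n$ and $g'_n$. Let $\GG_n$ be the information available just before $x'_n$ is drawn, and let $d_n\defin\|v_n-v_{n-1}\|$.

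\proofstep{First minimization} For $z\in\Theta$, the optimality of $\theta_n$ gives
\[
\nabla g_n(\theta_n,z-\theta_n)\geq M_n(\kappa_n-\theta_n)^\top(z-\theta_n)=\frac{M_n}2\big(\|\kappa_n-\theta_n\|^2+\|z-\theta_n\|^2-\|z-\kappa_n\|^2\big).
\]
By {\bfseries (C)}, replacing $g_n$ by $f$ changes the left side by at most $(s_n+L\|\theta_n-\kappa_n\|)\|z-\theta_n\|$. Our hypothesis means that $M_n\geq2L$, so Young's inequality yields
\begin{equation}\label{eq:first}
\nabla f(\theta_n,z-\theta_n)\geq-\frac{s_n^2}{M_n}-\frac{M_n}2\|z-\kappa_n\|^2.
\end{equation}
Take $z=(1-w_n)\theta_{n-1}+w_nv_n$, for which $\|z-\kappa_n\|=w_nd_n$. By sublinearity and convexity,
\[
A_n\nabla f(\theta_n,z-\theta_n)\leq A_{n-1}\big(f(\theta_{n-1})-f(\theta_n)\big)+a_n\nabla f(\theta_n,v_n-\theta_n).
\]
Together with~\eqref{eq:first} and the value of $M_n$, this gives
\begin{equation}\label{eq:second}
a_n\nabla f(\theta_n,v_n-\theta_n)\geq A_{n-1}\big(f(\theta_n)-f(\theta_{n-1})\big)-\frac{2a_n^2s_n^2}{\Gamma_{n-1}}-\frac{\Gamma_{n-1}}4d_n^2.
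\end{equation}

\proofstep{Lower bound on $\Psi_n(v_n)$} Let $e'_n\defin g'_n-f$ and $\zeta_n\defin\nabla e'_n(\theta_n,v_{n-1}-\theta_n)$. The function $\E[e'_n(\cdot)\mid\GG_n]$ is non-negative and vanishes at $\theta_n$. Assumption {\bfseries (C)} dominates the difference quotients, so $\E[\zeta_n\mid\GG_n]\geq0$. Since $g'_n$ is built at $\theta_n$, {\bfseries (C)} also shows that $v\mapsto\nabla e'_n(\theta_n,v-\theta_n)$ is $s'_n$-Lipschitz on $\Theta$. Hence
\[
\tilde g_n(v_n)\geq\nabla g'_n(\theta_n,v_n-\theta_n)\geq\nabla f(\theta_n,v_n-\theta_n)+\zeta_n-s'_nd_n.
\]
We combine this with $\Psi_n(v_n)\geq a_n\tilde g_n(v_n)+\frac{\Gamma_{n-1}}2d_n^2$ and~\eqref{eq:second}, and minimize over $d_n$:
\begin{equation}\label{eq:psilow}
\Psi_n(v_n)\geq A_{n-1}\big(f(\theta_n)-f(\theta_{n-1})\big)+a_n\zeta_n-\frac{a_n^2\big(2s_n^2+(s'_n)^2\big)}{\Gamma_{n-1}}.
\end{equation}

\proofstep{Upper bound on $\Psi_n(\theta^\star)$} Let $r_n=\|\theta^\star-\theta_n\|\leq D+\|\theta_n-\theta_0\|$. If $t_n>0$, then
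\begin{align*}
\E[\tilde g_n(\theta^\star)\mid\GG_n]&\leq\frac{f(\theta_n+t_n(\theta^\star-\theta_n))-f(\theta_n)}{t_n}+\frac{Lt_n}2r_n^2\\
&\leq f^\star-f(\theta_n)-\frac\mu2r_n^2+\frac{(L+\mu)t_n}2r_n^2.
\end{align*}
The final bound extends to $t_n=0$ by monotonicity of the difference quotients. By the choice of $t_n$,
\begin{equation}\label{eq:psiup}
\E[\Psi_n(\theta^\star)\mid\GG_n]\leq a_n\big(f^\star-f(\theta_n)\big)+\frac{\Gamma_{n-1}}2\|\theta^\star-v_{n-1}\|^2+\frac{D^2}2\Big(\gamma_n-\gamma_{n-1}+\frac{\gamma_0}{n(n+1)}\Big).
\end{equation}

\proofstep{Summation} The function $\Psi_n$ is $\Gamma_n$-strongly convex, so $\Psi_n(v_n)+\frac{\Gamma_n}2\|\theta^\star-v_n\|^2\leq\Psi_n(\theta^\star)$. Define the non-negative variable
\[
\Lambda_n\defin A_n\big(f(\theta_n)-f^\star\big)+\frac{\Gamma_n}2\|\theta^\star-v_n\|^2.
\]
We use~\eqref{eq:psilow} and~\eqref{eq:psiup}, conditioning first on $\GG_n$, and obtain
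\[
\E[\Lambda_n]\leq\E[\Lambda_{n-1}]+\frac{3a_n^2\sigma^2}{\Gamma_{n-1}}+\frac{D^2}2\Big(\gamma_n-\gamma_{n-1}+\frac{\gamma_0}{n(n+1)}\Big).
\]
Since $\Lambda_0\leq\gamma_0D^2/2$ and $\gamma_0\leq\gamma_N$, summing over $n$ proves~\eqref{eq:acc}.

\proofstep{Convex case} With $a_n=n$, we have $A_n=n(n+1)/2$ and $4La_n^2\leq8LA_n\leq\Gamma_{n-1}A_n$. Moreover, $\sigma^2\sum a_n^2/\Gamma_{n-1}\leq\sigma DN^{3/2}$. Inequality~\eqref{eq:acc} gives the bound $16LD^2/N^2+(2\sqrt2+6)\sigma D/\sqrt N$.

\proofstep{Strongly convex case} We use constant weights followed by decreasing ones, as in~\cite{stich}. Define
\[
\tau\defin\frac13\sqrt{\frac\mu{L+\mu}},\qquad m\defin\lceil N/2\rceil,\qquad\omega_n\defin\frac2{2/\tau+[n-m]_+}\leq\tau\leq\frac13.
\]
Take $\gamma_n=4(L+\mu)$, $a_1=1$, and $A_n=A_{n-1}/(1-\omega_n)$ for $n\geq2$, so that $w_n=\omega_n$ for $n\geq2$. The hypothesis $4La_n^2\leq\Gamma_{n-1}A_n$ is clear for $n=1$. For $n\geq2$, it follows from $4L\omega_n^2\leq\frac49\mu\leq\mu(1-\omega_n)$. We also have $1/A_N\leq(1-\tau)^{m-1}\leq\frac32e^{-\tau N/2}$.

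Let $B_n\defin A_n^{-1}\sum_{k\leq n}a_k^2/\Gamma_{k-1}$. We show by induction that $B_n\leq3\omega_n/\mu$. First, $B_1=9\tau^2/(4\mu)\leq3\omega_1/\mu$. For $n\geq2$, the bound $\Gamma_{n-1}\geq\mu A_{n-1}$ gives
\[
B_n\leq(1-\omega_n)B_{n-1}+\frac{3\omega_n^2}{2\mu}.
\]
Since $1/\omega_{n-1}\geq1/\omega_n-1/2$, we have $(1-\omega_n)\omega_{n-1}\leq\omega_n(1-\omega_n/2)$, which completes the induction. Finally, $\omega_N\leq4/N$, and~\eqref{eq:acc} gives the announced rate. \qed

\end{document}
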